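# Extremes of the Chi array along the Toda flow at high temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We run the Toda flow, the continuous QR algorithm, from the tridiagonal model of the Gaussian β-Ensemble with $n^{-2}\le\beta=O(1/n)$, and find the limit law of the largest off-diagonal entry ever reached. If $n\beta\log\log n$ has a finite limit, the law is explicit and is not Gumbel. If $n\beta\log\log n\to\infty$, it is Gumbel, and the maximum over positive times behaves like that of $2n/(\pi\beta)$ independent $\chi(n\beta)$ variables. Consequently, in this range of $\beta$, the two-sided orbit attains Mirsky's bound on the scale of the fluctuations if and only if $n\beta\log\log n\to0$.

## 1 Introduction

The Gaussian β-Ensemble is the law of $n$ points with density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta e^{-\sum\lambda_i^2/2}$. Dumitriu and Edelman [DE] realized it as the spectrum of a symmetric tridiagonal matrix $J$ with independent entries
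$$a_k=J_{kk}\sim\mathcal N(0,1),\qquad b_k=J_{k,k+1}\sim\chi((n-k)\beta)/\sqrt2 .$$
Pakzad [P1] studied the largest of these Chi variables at high temperature. His analysis splits at $\beta\asymp1/(n\log\log n)$. For $n\beta=2\gamma\in(0,2)$, he compares the maximum with that of $n/(\gamma\log\log n)$ independent $\chi(2\gamma)$ variables.

The largest Chi variable is not a spectral invariant. We ask **how large it becomes while the matrix is being diagonalized** by the Toda flow
$$\dot a_k=b_k^2-b_{k-1}^2,\qquad \dot b_k=\tfrac12b_k(a_{k+1}-a_k),\qquad b_0=b_n=0. \tag{1}$$
This flow preserves the spectrum and sends every $b_k$ to $0$ [Mo]. The question therefore concerns a transient: the hardest collision in a Toda gas released into the vacuum. With $e_\pm=(e_k\pm e_{k+1})/\sqrt2$, one always has Mirsky's bound [Mi]
$$2b_k=\langle e_+,Je_+\rangle-\langle e_-,Je_-\rangle\le\lambda_{\max}-\lambda_{\min}. \tag{2}$$

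The right-hand side is well understood. The edge is Poissonian when $n\beta$ is bounded, by Pakzad [P2] and Lambert [La], and Dworaczek Guera and Memin [DM] related its large deviations to those of the entries. On the dynamical side, Pfrang, Deift and Menon [PDM] studied numerically when off-diagonal entries become small. The closest work is that of Aggarwal [Ag], who tracks the eigenvectors of the thermal Toda lattice up to polylogarithmic errors. We borrow from it the idea of locating an eigenvector through its first coordinate. The height of a collision requires the logarithm of this coordinate up to $o(1)$, away from stationarity. We know of no earlier limit law for the maximum of an entry along the flow.

Throughout, $\bar\gamma$ is a constant and
$$\theta=\beta/2,\qquad \beta\ge n^{-2},\qquad \gamma:=n\theta\le\bar\gamma. \tag{3}$$
Let $u\sim\sqrt{2\log n}$, $L$ and $\tau$ be defined by
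$$nu^{2\gamma-1}e^{-u^2/2}=\sqrt{2\pi}\,\Gamma(1+\gamma),\qquad L=\log u^2,\qquad\tau=\gamma L\sim\tfrac12n\beta\log\log n. \tag{4}$$
For a fixed interval $\mathcal T\subset\mathbb R$ with nonempty interior, possibly unbounded, set
$$B_n(\mathcal T)=\sup\{b_k(t)^2:\ 1\le k<n,\ \theta ut\in\mathcal T\}.$$
We begin with the highest temperatures, including the critical window.

**Theorem 1.1.** *Assume (3) and $\tau\to\tau_*\in[0,\infty)$. Let $(\xi_i,E_i)$ and $(\xi'_j,E'_j)$ be independent Poisson point processes on $\mathbb R\times\mathbb R^+$ with intensity $e^{-\xi-E}d\xi\,dE$. Given them, retain each pair $(i,j)$ independently with probability*
$$q(y)=\frac{e^{-y}}{1+y},\qquad\text{where }y\ge0,\quad ye^y=\tau_*e^{\tau_*-(E_i+E_j')/2}. \tag{5}$$
*Let $Z$ be the maximum of $\xi_i+\xi_j'$ over the retained pairs with $(E_i-E_j')/2\in\mathcal T$. Then, in distribution,*
$$\Big(B_n(\mathcal T)-u^2,\ \tfrac14(\lambda_{\max}-\lambda_{\min})^2-u^2\Big)\longrightarrow\big(Z,\ \max_i\xi_i+\max_j\xi'_j\big).$$

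The second regime contains the case where $n\beta$ is constant.

**Theorem 1.2.** *Assume (3) and $\tau\to\infty$. Then for every $z\in\mathbb R$,*
$$\mathbb P\big(B_n(\mathcal T)\le u^2-\tau+\log\Gamma(1+\gamma)+z\big)\longrightarrow\exp\Big(-2e^{-z}\int_{\mathcal T}e^{-|\sigma|}d\sigma\Big).$$

**Remark 1.3.** Considering the top pair gives $\mathbb P(Z>z)\asymp ze^{-z}$ as $z\to\infty$, so $Z$ is not Gumbel. By (4), a variable $\chi(2\gamma)^2/2$ exceeds the level in Theorem 1.2 with probability $(2\pi+o(1))\gamma n^{-2}e^{-z}$. In that regime, the maximum over $t\ge0$ thus behaves like that of $n^2/(\pi\gamma)$ independent copies. We do not treat $n\beta\to\infty$.

**Corollary 1.4.** *Assume (3).*

1. *In probability, $B_n(\mathbb R^+)/\log n\to2$. At any deterministic times $t_n$, however, $\max_kb_k(t_n)^2\le(1+o_{\mathbb P}(1))\log n$.*
2. *One has $\frac14(\lambda_{\max}-\lambda_{\min})^2-B_n(\mathbb R)=\tau+O_{\mathbb P}(1)$. This difference tends to $0$ in probability if and only if $n\beta\log\log n\to0$.*

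*Proof.* Pass to subsequences along which $\tau$ converges in $[0,\infty]$. The bound at time $t_n$ follows from Proposition 2.1 and a union bound. The rest follows from the two theorems and the Poisson limit of the edge, recalled at the end of Section 2. Indeed, the top pair is retained almost surely exactly when $\tau_*=0$. ∎

Section 2 proves that local equilibrium persists along the flow. Section 3 computes the height of the collision between a top and a bottom eigenvalue, and Section 4 decouples different collisions. The theorems are proved in Sections 5 and 6.

## 2 Local equilibrium along the flow

We use the scales
$$v=L^2,\quad \ell=e^v,\quad\varepsilon=v/u,\quad N=ne^{-v^2/3},\quad M=\ell^{10},\quad R=8(\bar\gamma+2)L,$$
and write $\sigma=\theta ut$, $\alpha_k=\theta(n-k)$ and $r_k=\log^+(1/b_k^2)$. A quantity is *negligible* if it is $O(u^{-A})$ for every $A$; every negative power of $\ell$ is negligible. Integer parts are omitted. All estimates hold, with the same $u$, when a fixed number is subtracted from $n$.

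Let $\nu=\sum_je^{-x_j}\delta_{\lambda_j}$, where the $e^{-x_j}$ are independent Gamma$(\theta)$ variables, independent of the $\lambda_j$. By [DE] and [Mo], $J(t)$ is the Jacobi matrix of $\nu_t=e^{t\lambda}\nu(d\lambda)$. The density of $x_j$ is $e^{-\theta x-e^{-x}}/\Gamma(\theta)\le2\theta$, so $E_j:=\theta x_j$ is asymptotically standard exponential.

Let $p_k$ be the orthonormal polynomials of $\nu_t$, let $h_k=h_0b_1^2\cdots b_k^2$ be the squared norms of the monic ones, and put $K_k=\sum_{l<k}p_l^2$. Heine's formula gives
$$\mathcal H_k:=h_0\cdots h_{k-1}=\sum_{|S|=k}\ \prod_{j\in S}e^{t\lambda_j-x_j}\prod_{i<j\in S}(\lambda_i-\lambda_j)^2,\qquad b_k^2=\frac{\mathcal H_{k-1}\mathcal H_{k+1}}{\mathcal H_k^2}. \tag{6}$$
For the unit eigenvector $\psi_i$ of $J(t)$, the mass $m_i(k)=\sum_{l\le k}\psi_i(l)^2$ equals $-\partial_{x_i}\log\mathcal H_k$. This is the probability that $i\in S$ under the weights (6). If $K^{(i)}$ refers to the measure without atom $i$, the *odds* of $i$ at $k$ are
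$$\frac{m_i(k)}{1-m_i(k)}=e^{t\lambda_i-x_i}K_k^{(i)}(\lambda_i). \tag{7}$$

Suppose that two measures on $[-3u,3u]$ satisfy $\mu\le C\mu'$ outside at most $j$ atoms. Then
$$h^\mu_{k+j}\le C\ell^{3j}h_k^{\mu'},\qquad K^\mu_{k+j}(\lambda)\ge C^{-1}\ell^{-3j}K^{\mu'}_k(\lambda), \tag{8}$$
where the second bound requires these atoms to be at distance at least $1/\ell$ from $\lambda$. Indeed, $h_k$ is the minimum of $\int P^2$ over monic $P$ of degree $k$, and $1/K_k(\lambda)$ is the minimum over $\deg P<k$ with $P(\lambda)=1$. Multiply the minimizer for $\mu'$ by $j$ linear factors vanishing at the exceptional atoms.

Let $\mathbb P_t$ denote the law of $J(0)-\theta tI$, whose entries are independent.

**Proposition 2.1.** *For all $n,\beta,t$ and every bounded increasing $f$, one has $\mathbb Ef(b(t))\le\mathbb Ef(b(0))$. If $\mathcal A$ depends only on $(a_k,b_k)_{k>m}$, then*
$$\mathbb P\big(J(t)\in\mathcal A,\ h_m(t)\le v^{2m}e^{-3v|t|}\big)\le\frac{e\,\mathbb P_t(\mathcal A)}{\mathbb P_t(|a_k|,b_k\le v\text{ for all }k)}. \tag{9}$$

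*Proof.* Since $\partial_t\log h_{k-1}=a_k$, the flow preserves Lebesgue measure in the coordinates $(a_k,\log h_{k-1})_{k\le n}$. The initial density there is proportional to $e^{-\operatorname{tr}J^2/2}\mathcal H_n^\theta e^{-h_0}$. Moreover $\mathcal H_n(0)=e^{-t\operatorname{tr}J}\mathcal H_n(t)$ and $h_0(0)=h_0(t)(e^{-tJ(t)})_{11}$. Hence $(h_0(t),J(t))$ has law $e^{-W}\mathfrak m$, where
$$W=h_0\,(e^{-tJ})_{11},\qquad\mathfrak m=C_t\,h_0^{n\theta-1}dh_0\otimes\mathbb P_t .$$
By the symmetry $(t,a)\mapsto(-t,-a)$, take $t\le0$. The Feynman–Kac expansion over paths shows that $W$ increases with every entry. Harris's inequality [Ha] at fixed $h_0$ gives the first claim.

Let $W_m\le W$ be obtained by setting $b_m=0$. Put $\mathcal E=\{h_m\le v^{2m}e^{-3v|t|}\}$ and $\mathcal B=\{a_k,b_k\le v\ \forall k\}$. Each path contributing to $W-W_m$ crosses each of the first $m$ edges at least twice. So on $\mathcal E\cap\mathcal B$,
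$$W-W_m\le h_0e^{3v|t|}\prod_{k\le m}(b_k/v)^2\le1 .$$
Both $e^{-W_m}1_{\mathcal E}$ and $1_{\mathcal B}$ decrease with the entries, so Harris's inequality gives
$$\mathbb P_t(\mathcal B)\,\mathfrak m(e^{-W_m}1_{\mathcal E})\le\mathfrak m(e^{-W_m}1_{\mathcal E\cap\mathcal B})\le e\,\mathfrak m(e^{-W})=e .$$
By independence, the left side of (9) is at most $\mathbb P_t(\mathcal A)\,\mathfrak m(e^{-W_m}1_{\mathcal E})$. ∎

**Definition 2.2.** A site $k\le n-n/\ell$ is *regular* at time $t$ if the entries in the window $k\le l<k+\ell^3$ satisfy:

- (R1) $|a_l|,b_l\le v$ and $\alpha_kr_l\le v^2$;
- (R2) the empirical distribution function of the $b_l^2$ is uniformly within $1/\ell$ of that of Gamma$(\alpha_k)$;
- (R3) $(b_l)$ belongs to a prescribed set $\mathcal C_k$ of $\mathbb P_t$-probability at least $1-e^{-v^2/2}$. This set is used only in Section 5.

Put $\underline k(t)=n(6\varepsilon|\sigma|+1/\ell)$, and call the elements of $\ell^{-2}\mathbb Z$ *grid times*. The measure $\nu$ is *typical* if:

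- (a) $\|J\|\le3u$, at most $\ell$ eigenvalues have modulus at least $u-R/u$, and at most $N$ entries of $J(0)$ have modulus above $v$;
- (b) $\theta|\log h_k(0)-\mathbb E\log h_k(0)|\le n^{-1/3}$ for $k\le n-n/\ell$;
- (c) at each grid time with $|\sigma|\le v$, the sum of $1+\alpha_kr_k$ over the irregular sites in $(\underline k(t),n-n/\ell]$ is at most $ne^{-v^2/10}$.

A number $\lambda$ is *free* for $\nu$ if $\big||\lambda|-u\big|\le R/u$ and $\operatorname{dist}(\lambda,\operatorname{supp}\nu)\ge1/\ell$.

By the rank inequality, (a) implies that at most $N$ eigenvalues lie outside $[-3v,3v]$. Set
$$\xi_i=u(|\lambda_i|-u),\qquad\Xi^\pm=\{i:\pm\lambda_i>0,\ |\xi_i|\le R\},\qquad\Xi=\Xi^+\cup\Xi^-.$$
The following computation is standard; compare [La].

**Lemma 2.3.** *Fix $r$ signs. Summing over distinct indices $i_1,\dots,i_r$ in the corresponding sets $\Xi^\pm$, one has for $F\ge0$*
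$$\mathbb E\sum F\big((\xi_{i_a},x_{i_a})_a,\text{other atoms}\big)=\int_{[-R,R]^r}\mathbb E\big[\Theta\,F((\xi_a,x_a)_a,\tilde\nu)\big]\prod_ae^{-\xi_a}d\xi_a .$$
*Here $\tilde\nu$ is the model with $n-r$ atoms, the $x_a$ are independent copies of $x_1$, and $\mathbb E\Theta^2\le1+o(1)$. If $\tilde\nu$ is typical and the $\lambda_a$ are free and $1/\ell$ apart, then $\Theta=1+o(1)$. Finally, $\mathbb E\#\{i:\xi_i\ge\xi\}\le Ce^{-\xi}$ for $\xi\ge-2R$.*

*Proof.* The partition function is $(2\pi)^{n/2}\prod_{j\le n}\Gamma(1+j\theta)/\Gamma(1+\theta)$. With (4), this gives the identity, where
$$\Theta=(1+o(1))\prod_{a<b}|\lambda_a-\lambda_b|^\beta\prod_a|\det(1-\tilde J/\lambda_a)|^\beta .$$
The last product is at most $\exp(Cu^{-1}(\operatorname{tr}\tilde J^2/n)^{1/2})$, and $\operatorname{tr}\tilde J^2$ is chi-square with $O(n)$ degrees of freedom. This bounds $\mathbb E\Theta^2$. For $r=1$, it also bounds the intensity by $Ce^{-\xi}$ on $[-2R,\infty)$. In the typical and free case, the logarithm of that product is $O(\varepsilon+\beta Nv)=o(1)$. ∎

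**Lemma 2.4.** *The probability that $\nu$ is not typical is negligible.*

*Proof.* Property (a) follows from Gaussian tails, Lemma 2.3 and Markov's inequality. Property (b) follows from Kolmogorov's inequality, since $\theta^2\operatorname{Var}\log h_k(0)\le C\ell/n$.

Under $\mathbb P_t$, the $b_l^2$ in a window are within $O(\ell^7/n)$ of an i.i.d. sample in total variation. By tail bounds and the Dvoretzky–Kiefer–Wolfowitz inequality, a site is irregular with probability at most $e^{-v^2/3}$. Since $\mathbb Ee^{\alpha_kr_k/2}\le C$, the variable $w_k=(1+\alpha_kr_k)1_{k\text{ irregular}}$ satisfies $\mathbb Ee^{w_k/4}\le1+Ce^{-v^2/6}$. Apply Chernoff's bound in each residue class modulo $\ell^3$. The inequality in (c) then fails with $\mathbb P_t$-probability at most $\exp(-ne^{-v^2/9})$.

Under (a), $\nu_t\le e^{3v|t|}\nu$ outside $N$ atoms. Also $\mathbb E\log h_k(0)\le(k+1)(C-1/\gamma)$. So (a), (b) and (8) give, for $m=\underline k(t)$,
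$$\theta\log(v^{-2m}h_m(t))\le3\varepsilon|\sigma|-m/n+O(\ell^{-2})\le-3\theta v|t| .$$
Thus (9) applies, and its denominator is at least $e^{-N}$. A union bound over at most $n^3$ grid times proves (c). ∎

By Lemma 2.3, the values of $\xi\in[-R,R]$ that are not free have negligible expected measure. Convergence of factorial moments now shows that $(\xi_i,E_i)_{i\in\Xi^\pm}$ tend to the two Poisson processes of Theorem 1.1. This holds under (3) alone.

## 3 Collision of two eigenvalues

Fix a typical measure with $n-2$ atoms, called the *background*, and free values $\lambda>0>\lambda'$. In this section $J,a_k,b_k,p_k,K_k$ refer to the background, and a prime denotes evaluation at $\lambda'$. All estimates are uniform in these data.

Add the atoms $e^{-x}\delta_\lambda+e^{-x'}\delta_{\lambda'}$; this is the double commutation of [GT]. Write $E=\theta x$ and $E'=\theta x'$, and let $\hat b_k(t)$ be the new off-diagonal entries. A *meeting* is a point $(t,k)$ at which both new atoms have odds in $[\ell^{-3},\ell^3]$. With $d=(\lambda-\lambda')/2$, the *deficit* is
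$$D(x,x')=\inf\{d^2-\hat b_k(t)^2:(t,k)\text{ is a meeting}\},\qquad\inf\emptyset=+\infty .$$
Set $U(t,k)=t\lambda+\log K_k(\lambda)$ and $Y(t,k)=t\lambda+\log p_{k-1}(\lambda)^2$. Let $J_k$ be the upper left $k\times k$ corner of $J(t)$.

**Lemma 3.1.** *For all $t,k$, one has $\ell^{-2}\le b_k^2K_{k+1}(\lambda)/K_k(\lambda)\le\ell$. If the entries within distance $v+2$ of $k$ have modulus at most $2v$, then $g=(\lambda-J_{k-1})^{-1}e_{k-1}$ satisfies $|\lambda g-e_{k-1}|=O(\varepsilon)$. The same holds for $\lambda'$.*

*Proof.* The matrix $\lambda-J$ maps $(p_0,\dots,p_{k-1},0,\dots)$ to $b_k(p_ke_k-p_{k-1}e_{k+1})$. Hence $\ell^{-2}K_k\le b_k^2(p_k^2+p_{k-1}^2)\le25u^2K_k$, which gives the first claim.

For $j\le v$ we have $|J_{k-1}^je_{k-1}|\le(6v)^j$. A unit eigenvector of $J_{k-1}$ with eigenvalue within $1/(2\ell)$ of $\lambda$ would thus have last coordinate at most $(7\varepsilon)^v$. Extended by zero, it would contradict freeness. So $\|(\lambda-J_{k-1})^{-1}\|\le2\ell$, and expanding the resolvent to order $v$ gives the second claim. ∎

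Under the hypothesis of the second claim, put $\kappa=b_{k-1}^2$, $G=\langle g,e_{k-1}\rangle$ and $c=\lambda-a_k-\kappa G$. The recurrence gives
$$(p_0,\dots,p_k)=p_{k-1}\cdot(\sqrt\kappa\,g,\,1,\,c/b_k).$$
The monic polynomials satisfy $\partial_tP_k=-b_k^2P_{k-1}$. Therefore $U=Y+O(\varepsilon^2)$ and
$$\begin{aligned}\partial_tY&=c-\kappa G=\lambda+O(v),\\ Y(t,k+1)-Y(t,k)&=\log(c^2/b_k^2)=L-\log b_k^2+O(\varepsilon)\ge L/2.\end{aligned} \tag{10}$$

We first locate the meetings. Let $\Lambda_k=L-\Gamma'(\alpha_k)/\Gamma(\alpha_k)\sim L+1/\alpha_k$. For $k\le n-n/\ell$, a Riemann sum gives
$$\Phi_k:=\theta\sum_{l<k}\Lambda_l=\log\frac{\Gamma(\alpha_k)u^{-2\alpha_k}}{\Gamma(\gamma)e^{-\tau}}+o(1). \tag{11}$$
For $n/\ell\le k\le n-2n/\ell$, define the segment
$$\Sigma(t,k)=\{(U(t,k)-s,\,U'(t,k)-s):0\le s\le r_{k-1}(t)\}.$$

**Lemma 3.2.** *Let $E,E'\in[\ell^{-1/2},v/2]$. Then $(x,x')$ is within $Cv$ of $\Sigma(t,k)$ for at least one $(t,k)$, and this holds for every meeting $(t,k)$. Whenever $(x,x')$ is within $2M$ of $\Sigma(t,k)$,*
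$$\Phi_k=\tfrac12(E+E')(1+O(\varepsilon)),\qquad\sigma=\tfrac12(E-E')+O(\varepsilon(E+E')). \tag{12}$$
*In particular $|\sigma|\le v/3$ and $2\underline k(t)\le k\le n-n\ell^{-2/3}$.*

*Proof.* At time $0$, write
$$\log K_k=-\log h_{k-1}+\sum_{1\le l<k}\log(b_l^2K_{l+1}/K_l).$$
By Lemma 3.1, every summand is $O(v)$, and all but $O(Nv)$ of them equal $L+O(\varepsilon)$. Use (b), then compare $\nu_t$ and $\nu$ in both directions by (8) with $j=N$. For all real $t$ and $n/\ell-1\le k\le n-2n/\ell$, this gives
$$\theta(U,U')=(\Phi_k+\sigma,\ \Phi_k-\sigma)+O\big(\varepsilon(\Phi_k+|\sigma|)+\ell^{-2}\big). \tag{13}$$
By Lemma 3.1, $\Sigma(t,k)$ is within Hausdorff distance $Cv$ of the edge joining $(U,U')(t,k-1)$ to $(U,U')(t,k)$. So (13) implies (12). The bounds on $k$ follow from (11) and from $k/n\ge\min(1/2,\Phi_k/(CL))$.

For $|\sigma|\le E+E'$, these edges form a monotone polygonal line. By (13) it crosses the line $U+U'=x+x'$. The crossing point is unique, hence continuous in $t$. As $\sigma$ runs from $-(E+E')$ to $E+E'$, (13) shows that this point passes through $(x,x')$. This proves existence.

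By the matrix determinant lemma, the two atoms multiply $\mathcal H_k$ by
$$\mathcal D_k=1+|\mathbf p|^2+|\mathbf p'|^2+|\mathbf p\wedge\mathbf p'|^2,\qquad\mathbf p=e^{(t\lambda-x)/2}(p_l(\lambda))_{l<k}. \tag{14}$$
So the odds of the first atom lie between $e^{U-x}/(1+e^{U'-x'})$ and $e^{U-x}$. By (7) and (8), they are also at least $\ell^{-3}e^{U(t,k-1)-x}$. The same holds for the second atom. Since odds increase with $k$, (13) at the two endpoints excludes meetings outside $[n/\ell,n-2n/\ell]$. At a meeting, these bounds give
$$-3v\le U-x\le r_{k-1}+Cv,\qquad|(U-x)-(U'-x')|\le Cv.\qquad∎$$

Call $(t,k)$ *tame* if all sites within $\ell^{11}$ of $k$ are regular at all grid times within $\ell^{11}$ of $t$. By (1), conditions (R1) and (R2) then hold between grid times with doubled constants. A *box* is a square $Q$ of the grid $M\mathbb Z^2$. It is *good* if $\theta Q\subset[\ell^{-1/2},v/2]^2$ and, whenever $\Sigma(t,k)$ is within $\ell$ of $Q$, every point of
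$$\mathcal N(t,k)=\{(t',k'):|t'-t|,|k'-k|\le\ell^{11}\}$$
is tame.

**Lemma 3.3.** *If $x,x'$ are independent copies of $x_1$, the probability that $(x,x')$ lies in no good box is negligible.*

*Proof.* The condition on $\theta Q$ fails with probability $O(\ell^{-1/2})$. For the other condition, round $t$ to a grid time. This moves $\Sigma$ by $o(1)$, since $|\partial_tU|+|\partial_tr_k|=O(u)$ by (8) and (1). The boxes within $2\ell$ of $\Sigma(t,k)$ have total area at most $CM^2(1+r_{k-1})$.

By Lemma 3.2, an offending $(t,k)$ is within $3\ell^{11}$ of an irregular point counted in (c). Moreover $\alpha_{k-1}r_{k-1}\le v^2$, unless $k-1$ is itself counted there. Since $\alpha_{k-1}\ge\gamma/\ell$, the total area is at most
$$\ell^C\gamma^{-1}\theta^{-1}ne^{-v^2/10}=\ell^Ce^{-v^2/10}\theta^{-2}.$$
The density of $(x,x')$ is at most $4\theta^2$. ∎

Define the interval $I_\delta(\kappa)=\{s:\frac12u^2e^{-s}+2\kappa e^s\le\delta\}$. A *$\delta$-representation* is an identity
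$$(x,x')=(Y(t,k)-s,\ Y'(t,k)-s),\qquad(t,k)\text{ tame},\quad s\in I_\delta(b_{k-1}(t)^2). \tag{15}$$

**Lemma 3.4.** *Let $(x,x')$ lie in a good box, and let $0<\delta\le2v$. Then $D\ge0$. A $\delta$-representation implies $D\le(1+o(1))\delta$. Conversely, at a meeting with $d^2-\hat b_k^2\le\delta$, both masses are $\frac12+o(1)$, and there is a $(1+o(1))\delta$-representation at the same site within time $o(1/u)$.*

*Proof.* At a tame point, set $A=e^{Y-x}$, $A'=e^{Y'-x'}$ and
$$S=A+A',\quad\rho=\frac{4AA'}{S^2},\quad w=\frac{\kappa S}{u^2},\quad\zeta=\frac1S+\rho w,\quad\Delta=1-\rho+\zeta+\zeta^2 .$$
Formula (14) gives the exact identities
$$\begin{aligned}
\mathcal D_{k-1}&=1+\kappa(A|g|^2+A'|g'|^2)+\kappa^2AA'|g\wedge g'|^2,\\
\mathcal D_k-\mathcal D_{k-1}&=S+\kappa AA'|g-g'|^2,\\
b_k^2(\mathcal D_{k+1}-\mathcal D_k)&=Ac^2+A'c'^2+AA'\big((c-c')^2+\kappa|c'g-cg'|^2\big).
\end{aligned}$$
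Note that $c-c'=2d+O(\kappa/u)$. By Lemma 3.1, the three right-hand sides are
$$1+(1+o(1))w+o(\rho w^2),\qquad S\big(1+(1+o(1))\rho w\big),\qquad d^2S^2\Big(\frac{1+o(1)}S+\rho+O\Big(\frac{\rho\kappa}{u^2}\Big)\Big).$$
We have $w/S=\kappa/u^2=o(\Delta)$, because either $\rho\le1/2$ or $\zeta\ge\sqrt{2\kappa}/u$. Using also $b_k^2=o(d^2)$, we obtain
$$\frac{\mathcal D_k^2}{S^2}=(1+\zeta)^2+o(\Delta),\qquad\frac{b_k^2\mathcal D_{k-1}\mathcal D_{k+1}}{d^2S^2}=\rho+\zeta+o(\Delta).$$
By (6), $\hat b_k^2=b_k^2\mathcal D_{k-1}\mathcal D_{k+1}/\mathcal D_k^2$. Hence
$$d^2-\hat b_k^2=(1+o(1))\,u^2\Delta/(1+\zeta)^2\ge0 .$$
All meetings are tame, so $D\ge0$.

If this expression is $O(v)$, then $\zeta\to0$ and $\rho\to1$. Both masses are then $\frac12+o(1)$, and
$$d^2-\hat b_k^2=(1+o(1))\big(u^2(1-\rho)+u^2/S+\kappa S\big).$$
Taking $A=A'=e^s$ proves the direct assertion. For the converse, (10) shows that a time shift of $o(1/u)$ makes $A=A'$. It changes $S$ and $\kappa$ by factors $1+o(1)$. ∎

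**Proposition 3.5.** *Assume $\gamma\ge1/u$. Let $Q$ be good, let $\Sigma(t_0,k_0)$ be within $Cv$ of $Q$, and put $\alpha=\alpha_{k_0}$. Uniformly for $1/v\le\delta\le v$,*
$$q_Q(\delta):=\frac{|Q\cap\{D\le\delta\}|}{M^2}=(1+o(1))\,\frac{\Gamma(\alpha)u^{-2\alpha}}{L+1/\alpha}\cdot\frac{\delta^{2\alpha}}{\Gamma(1+2\alpha)}. \tag{16}$$

*Proof.* For $\kappa\sim$ Gamma$(\alpha)$, the substitution $z=\frac12u^2e^{-s}$ gives
$$\mathbb E|I_\delta(\kappa)|=\int_0^\delta\mathbb P\Big(\kappa\le\frac{z(\delta-z)}{u^2}\Big)\frac{dz}z=(1+o(1))\frac{\Gamma(\alpha)u^{-2\alpha}\delta^{2\alpha}}{\Gamma(1+2\alpha)}.$$
The functions $|I_\delta(\kappa)|$ and $L-\log\kappa$ are monotone, and are $O(v^2/\alpha)$ under (R1). By (R2), their averages over any window in $\mathcal N=\mathcal N(t_0,k_0)$ equal their means up to $O(v^2/(\alpha\ell))$. This is a negligible relative error. Also $r_k\le\ell$ in $\mathcal N$. With $\Lambda=\Lambda_{k_0}$, the increments between two points of $\mathcal N$ therefore satisfy
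$$\begin{aligned}\Delta Y&=(1+o(1))u\,\Delta t+(1+o(1))\Lambda\,\Delta k+O(\ell^4),\\ \Delta Y'&=-(1+o(1))u\,\Delta t+(1+o(1))\Lambda\,\Delta k+O(\ell^4).\end{aligned} \tag{17}$$

*All meetings for points of $Q$ lie in the neighbourhood of half the size.* Suppose that a meeting $(t,k)$ lies outside it, with $t\ge t_0$ and $k\ge k_0$. Let $(t_1,k_1)$ be the nearest point inside. At most $\ell$ atoms exceed $\lambda$, and the other atoms of $e^{-t\lambda}\nu_t$ decrease with $t$. So (8) and (17) give
$$U(t,k-1)\ge U(t_1,k_1-1-\ell)-3v\ell\ge U(t_0,k_0)+\ell^{11}/3 .$$
This contradicts Lemma 3.2. The quadrant $t\le t_0$, $k\le k_0$ is handled by the reversed inequalities, and the two remaining quadrants by $U'$.

*Representations in $\mathcal N$ are unique for $\delta\le2v$.* For fixed $k$, the function $Y-Y'$ is strictly increasing in $t$. Moreover $s\in I_\delta(\kappa)$ implies $0<s\le\log(v/\kappa)$. So if $k_2>k_1$ and $t_2\ge t_1$, (10) gives
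$$Y(t_2,k_2)-s_2\ge Y(t_2,k_2-1)+L-1-\log v>Y(t_1,k_1)-s_1. \tag{18}$$
If $t_2<t_1$, the same holds for $Y'$.

The Jacobian of (15) in $(t,s)$ is $(2+o(1))u$. By (17), the points $(t,k)$ mapped into $Q$ are sandwiched between two rhombi of area $(1+o(1))M^2/(2u\Lambda)$. Cut their time slices into windows. The points of $Q$ with a $\delta$-representation in $\mathcal N$ thus have area $(1+o(1))M^2\,\mathbb E|I_\delta|/\Lambda$. Lemma 3.4 concludes. ∎

## 4 Reduction to independent weights

We return to the model with $n$ atoms. For $(i,j)\in\Xi^+\times\Xi^-$, let $D_{ij}$ be the deficit, with the other atoms as background. Call the pair *good* if this background is typical, $\lambda_i$ and $\lambda_j$ are free, and $(x_i,x_j)$ lies in a good box. Since $e^{2R}=u^{O(1)}$, Lemmas 2.3, 2.4 and 3.3 and the Cauchy–Schwarz inequality show that the expected number of other pairs is negligible.

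For each $l\in\Xi$, resample $x_l$ independently, conditionally on its cell in $M\mathbb Z$, and call the result $x_l^*$. Let $\mathcal G$ be generated by this starred configuration, which has the original law. Let $D^*_{ij}$ be the deficit when every $x_l$ with $l\in\Xi\setminus\{i,j\}$ is replaced by $x_l^*$.

Given $\mathcal G$, the $x_l$ are independent, and $D_{ij}^*$ depends only on $(x_i,x_j)$. When all pairs are good, the conditional densities of the $x_l$ on their cells are $(1+o(1))/M$. Put $E_l^*=\theta x_l^*$ and
$$Z_n(\mathcal T)=\max\{\xi_i+\xi_j-D^*_{ij}:(E_i^*-E_j^*)/2\in\mathcal T\}.$$

**Proposition 4.1.** *Fix $\eta>0$, and let $\mathcal T_-\subset\mathcal T\subset\mathcal T_+$ be obtained by moving the finite endpoints by $\eta$. With probability tending to one, for all $h\ge-(\bar\gamma+1)L$,*
$$Z_n(\mathcal T_-)>h+\eta\ \Longrightarrow\ B_n(\mathcal T)>u^2+h\ \Longrightarrow\ Z_n(\mathcal T_+)>h-\eta .$$

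*Proof.* We may assume that $\|J\|\le u+L/u$, that $|\Xi|\le\ell$, and that all pairs are good in both configurations.

*A large entry occurs at a meeting.* Suppose that $b_k(t)^2>u^2+h$. By (2),
$$\langle e_\pm,(u+L/u\mp J)e_\pm\rangle\le R/(4u).$$
By Markov's inequality, $e_\pm$ has spectral mass at least $3/4$ on $\Xi^\pm$. Therefore $\pm\sum_{i\in\Xi^\pm}\psi_i(k)\psi_i(k+1)\ge1/4$. Each of $\Xi^\pm$ thus contains an index with $m_i(k)(1-m_i(k))\ge1/(16\ell^2)$, so $(t,k)$ is a meeting of some pair.

By (12), all meetings of $(i,j)$ have $\sigma=(E_i^*-E_j^*)/2+o(1)$. Also $(\lambda_i-\lambda_j)^2/4=u^2+\xi_i+\xi_j+o(1)$. It remains to prove that $\min(D_{ij},v)=\min(D_{ij}^*,v)+o(1)$ uniformly.

*The other weights do not affect it.* Suppose that one of the two deficits is at most $v$, and take a meeting $(t,k)$ attaining it within $1/\ell$. For $l\in\Xi\setminus\{i,j\}$, let $\phi$ be the eigenvector for $\lambda_l$ of the corresponding background, and let $m$ be its mass on $\{1,\dots,k\}$. As in Lemma 3.1, tameness gives $|\phi(k')|\le(7\varepsilon)^{\ell^{11}/2}$ for $|k'-k|\le5$. The eigenvalue $\lambda_l$ is at distance at least $1/\ell$ from the others. Applying $\lambda_l-J$ to the truncation of $\phi$, in the background, gives
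$$\ell^{-2}m(1-m)\le4v^2\big(\phi(k)^2+\phi(k+1)^2\big).$$
So the background masses at $k-3,\dots,k+1$ are all within $e^{-5M}$ of the same element of $\{0,1\}$.

Now restore the atoms $i,j$, and interpolate linearly between the two configurations. Each $x_l$ moves by at most $M$. By (7) and (8), the masses $m_l(k-1),m_l(k),m_l(k+1)$ stay within $e^{-M}$ of that element. By (6),
$$|\partial_{x_l}\log b_k^2|\le4e^{-M},\qquad|\partial_{x_l}m_i(k)|=|\operatorname{Cov}(1_{i\in S},1_{l\in S})|\le e^{-M},$$
and likewise for $j$. The two masses start at $\frac12+o(1)$ by Lemma 3.4. Hence $(t,k)$ remains a meeting, and $b_k^2$ changes by $o(1)$. ∎

The limit laws in both theorems are continuous in the endpoints of $\mathcal T$. It therefore suffices to prove them with $Z_n(\mathcal T)$ in place of $B_n(\mathcal T)-u^2$.

## 5 Proof of Theorem 1.1

Only boundedly many pairs matter here. We must show that pairs sharing an eigenvalue behave independently. For this we specify (R3). Given $k$, let
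$$z_0=0,\qquad z_{l+1}=z_l+L-\log b_{k+l}^2\qquad(0\le l<\ell^3),$$
and let $\mathbf 1_k$ be the indicator of $\bigcup_l[z_l+L,z_{l+1}-L]$.

**Lemma 5.1.** *Let $\tau_*>0$ and fix $\eta>0$. For large $n$ and $k\le(1-\eta)n$, with $\mathbb P_t$-probability at least $1-e^{-v^2/2}$,*
$$\sup_{\omega\in\mathbb R}\Big|\int_0^{\sqrt u}\big(\mathbf 1_k(z)-q(\alpha_kL)\big)e^{i\omega z}dz\Big|\le\eta\sqrt u .$$

*Proof.* Up to an error $o(e^{-v^2/2})$ in total variation, the steps $\Delta_l=z_{l+1}-z_l$ are i.i.d. and conditioned to lie in $[L/2,v^3]$. Along subsequences $\alpha_kL\to y>0$. Then $\Delta_l/L-1$ converges, with its moments, to an exponential variable of rate $y$.

The integral over step $l$ is $e^{i\omega z_l}F_\omega(\Delta_l)$, where
$$F_\omega(\Delta)=\int_0^\Delta\big(1_{[L,\Delta-L]}(z)-q(\alpha_kL)\big)e^{i\omega z}dz .$$
Put $\varphi=\mathbb Ee^{i\omega\Delta}$. Apply Azuma's inequality to the martingales
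$$\sum_{l<j}e^{i\omega z_l}(F_\omega(\Delta_l)-\mathbb EF_\omega),\qquad\sum_{l<j}e^{i\omega z_l}(e^{i\omega\Delta_l}-\varphi).$$
Outside probability $e^{-u^{1/4}}$, both have modulus at most $u^{2/5}$ for all $j\le\sqrt u$ and $\omega\in u^{-1}\mathbb Z\cap[-1,1]$. The second equals $(1-\varphi)\sum_{l<j}e^{i\omega z_l}+O(1)$. For these $\omega$, the integral in the statement is thus at most
$$Cu^{2/5}+C|\mathbb EF_\omega|\min\Big(\frac{\sqrt u}L,\frac{u^{2/5}}{|1-\varphi|}\Big).$$
Rounding $\omega$ to this grid changes the integral by $O(1)$.

Fix a small $\eta'>0$. The definition of $q$ gives $\mathbb EF_0=o(L)$, so $|\mathbb EF_\omega|\le C\eta'L$ when $|\omega|L\le\eta'$. When $\eta'\le|\omega|L\le1/\eta'$, the quantity $|1-\varphi|$ is bounded below. When $|\omega|L\ge1/\eta'$, integration by parts gives the bound $C\eta'\sqrt u$ directly, since the integrand has $O(\sqrt u/L)$ jumps. ∎

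If $\tau_*>0$, let $\eta\to0$ slowly enough, and take this event as $\mathcal C_k$ for $k\le(1-\eta)n$. In all other cases (R3) is void.

**Proposition 5.2.** *Assume $\gamma\ge1/u$, and fix $K,\delta>0$. Uniformly over good boxes with $E,E'\le K$ and measurable $f_1,f_2$ with values in $[0,1]$,*
$$M^{-2}\iint_Q\big(1_{D\le\delta}-q(y)\big)f_1(x)f_2(x')\,dx\,dx'\longrightarrow0,$$
*where $y$ is given by (5) at any point of $Q$.*

*Proof.* By (11) and (12), $\alpha_{k_0}L=y+o(1)$ and $k_0/n$ stays away from $1$. If $\tau_*=0$, then (16) tends to $1$, which suffices.

Otherwise, cut $Q$ into squares of side $\sqrt u$. Apply Lemma 3.2 to the lower left corner of one square, and round the time to the grid. This gives $(t_1,k_1)$ such that $(Y,Y')(t_1,k_1)$ is within $O(v^3)$ of the corner. By (10), representations in $\mathcal N$ of points of this square have $|t-t_1|=O(u^{-1/2})$ and $|k-k_1|=O(\sqrt u)$.

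In this range, $\log b_k^2$ varies in time by $o(1)$, and $Y-Y'$ varies in $k$ by $o(1)$. Moreover, for $l\ge0$,
$$\tfrac12(Y+Y')(t,k_1+l)=\bar Y+z_l+o(1),\qquad\bar Y=\tfrac12(Y+Y')(t_1,k_1).$$
The interval $I_\delta(\kappa)$ agrees with $[L,\log(1/\kappa)]$ outside $O(1)$ neighbourhoods of the endpoints. By Lemma 3.4, outside a fraction $o(1)$ of the square,
$$1_{D\le\delta}-q(y)=F\big(\tfrac12(x+x')-\bar Y\big),\qquad F=(\mathbf 1_{k_1}-q(y))1_{[0,\sqrt u]}.$$
Restrict $f_1,f_2$ to the sides of the square. By Plancherel's identity and (R3), the contribution of $F$ is at most $2\|\hat F\|_\infty\|f_1\|_2\|f_2\|_2=o(u)$. Sum over the squares. ∎

*Proof of Theorem 1.1.* Passing to subsequences, we may treat $\gamma\ge1/u$ and $\gamma<1/u$ separately. Consider the indices with $\xi_l\ge-K$. Their number is tight, and their coordinates $(\xi_l,E_l^*)$ converge to the stated Poisson points.

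Let $\gamma\ge1/u$, and condition on $\mathcal G$. For any set of these pairs and any fixed $\delta_{ij}>0$,
$$\mathbb P\big(D^*_{ij}\le\delta_{ij}\text{ for all pairs in the set}\mid\mathcal G\big)=\prod q(y_{ij})+o_{\mathbb P}(1).$$
This is the counting argument of graph limit theory [LS]: replace one indicator at a time by its constant. Once all weights except $x_i,x_j$ are fixed, the remaining factors have the form $f_1(x_i)f_2(x_j)$, so Proposition 5.2 applies. The limit does not depend on the $\delta_{ij}$. Hence the deficits converge to conditionally independent variables, equal to $0$ with probability $q(y_{ij})$ and to $+\infty$ otherwise.

Let $\gamma<1/u$, so that $\tau_*=0$. By Lemma 3.2 and a time shift $O(v/u)$, each point of a good box equals $(Y-s,Y'-s)$ at a tame point, with $|\sigma|\le v$ and $-Cv\le s\le r_{k-1}+Cv$. If $v\le s\le r_{k-1}-v$, then $D=o(1)$ by Lemma 3.4. The other values of $s$ cover an area at most $Cu\cdot n\cdot v(\theta u)^{-1}\cdot v$, which has probability $O(\gamma v^2)=o(1)$. By Lemma 2.3, all the deficits under consideration tend to $0$ in probability.

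Finally, deficits are nonnegative, so the omitted pairs contribute at most $-K+\max_l\xi_l$. Since $Z>-\infty$ almost surely, letting $K\to\infty$ finishes the proof. ∎

## 6 Proof of Theorem 1.2

Small deficits are now rare, and many pairs compete. Put $\bar q=1/(\tau e^\tau)$. By (11), (12) and (16), every good box satisfies
$$q_Q(\delta)\le C\bar q\,(1+\delta)^{2\bar\gamma}e^{(E+E')/2},\qquad0\le\delta\le v. \tag{19}$$
If $\Phi_k$ is bounded, then $k/n=O(1/\tau)$, so $\alpha_k\sim\gamma$ and $\Lambda_k\sim L$. Thus, for $(\delta,E,E')$ in a compact subset of $(0,\infty)^3$,
$$q_Q(\delta)=(1+o(1))\,\bar q\,\frac{\Gamma(1+\gamma)\,\delta^{2\gamma}}{\Gamma(1+2\gamma)}\,e^{(E+E')/2}. \tag{20}$$

We must exclude that a few eigenvalues account for most of the small deficits. We do so by averaging over the speed of an eigenvalue, as in Kaufman's proof of Marstrand's projection theorem [Ka]. Fix $K\ge1$, and for $Q=Q_1\times Q_2$ put
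$$V(Q)=M^{-3}\int_{Q_1}\big|\{x'\in Q_2:D(x,x')\le K\}\big|^2dx .$$

**Lemma 6.1.** *Fix a typical background and a free $\lambda'<0$. Let $\mathcal U$ be the set of $\xi$ in a given unit interval for which $\lambda=u+\xi/u$ is free. Summing over good boxes with $E,E'\le K$,*
$$\int_{\mathcal U}\sum_Q(\theta M)^2V(Q)\,d\xi\le C_K\bar q^{\,2}.$$
*The same holds with the two atoms exchanged.*

*Proof.* Tile space-time by rectangles of duration $M/u$ and width $M/L$. Keep those that consist of tame points with $|\sigma|\le K$ and $\Phi_k\le K+1$. This family does not depend on $\lambda$ and has $O((\theta M)^{-2})$ members. On each of them, (17) holds with $\Lambda=L$. With $I_{t,k}=I_{2K}(b_{k-1}(t)^2)$, the window averages of $|I_{t,k}|$ are $O(\bar qL)$.

By the proof of Proposition 3.5, each box involves $O(1)$ of these rectangles, and each rectangle involves $O(1)$ boxes. At fixed $x$ and $k$ in (15), one has $|dx'|\le3u\,dt$. It therefore suffices to show, for each rectangle,
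$$\int_{\mathcal U}d\xi\int f_\xi(x)^2dx\le C\bar q^{\,2}M^3,\qquad f_\xi(x)=u\sum_k\int1\{Y(t,k)-x\in I_{t,k}\}\,dt .$$
Write
$$\int f_\xi^2=u\sum_{k_1}\int dt_1\int_{I_{t_1,k_1}}f_\xi(Y(t_1,k_1)-s_1)\,ds_1 .$$
The measure on the right does not depend on $\xi$ and has mass $O(\bar qM^2)$. Fix $(t_1,k_1,s_1)$, and put $F_{t,k}(\xi)=Y(t,k)-Y(t_1,k_1)$. We need
$$u\int dt\sum_k\big|\{\xi\in\mathcal U:F_{t,k}(\xi)+s_1\in I_{t,k}\}\big|\le C\bar qM. \tag{21}$$

By (18), at most one $k$ contributes for given $t$ and $\xi$. So the times with $|t-t_1|\le\ell^6$ contribute at most $2u\ell^6=o(\bar qM)$.

Now let $\Delta=|t-t_1|>\ell^6$. A contributing $k$ has $|F_{t,k}(\xi)|\le2\ell$ for some $\xi$, so $|k-k_1|\le2u\Delta/L$ by (17). The resolvent identity reads
$$G(\lambda_1)-G(\lambda_2)=-(\lambda_1-\lambda_2)\langle g(\lambda_1),g(\lambda_2)\rangle .$$
Inserting it into the exact formulas in (10) gives, for $\xi_1,\xi_2\in\mathcal U$,
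$$\frac{F_{t,k}(\xi_1)-F_{t,k}(\xi_2)}{\xi_1-\xi_2}=\frac{(1+o(1))(t-t_1)+O(|k-k_1|/u)}u=(1+o(1))\frac{t-t_1}u .$$
So the set in (21) has measure at most $2u|I_{t,k}|/\Delta$. Moreover, at a fixed $\xi_0\in\mathcal U$, every contributing $k$ has $|F_{t,k}(\xi_0)|\le3\Delta/u$. By (17), these $k$ lie in an interval of length $C\Delta/(uL)$, on which $\sum_k|I_{t,k}|\le C\bar q\Delta/u$. The sum in (21) is therefore $O(\bar q)$, and integrating in time proves (21). ∎

*Proof of Theorem 1.2.* Put
$$h=-\tau+\log\Gamma(1+\gamma)+z,\qquad\delta_{ij}=\xi_i+\xi_j-h,\qquad H=\tfrac12\log\tau .$$
With probability tending to one, all pairs are good and all $\xi_l\le H$. We count the pairs with $D_{ij}^*<\delta_{ij}$ and $(E_i^*-E_j^*)/2\in\mathcal T$.

For given $\delta_{ij}=\delta\ge0$, the constraints $\xi_i,\xi_j\le H$ leave $\xi_i$ an interval of length $(2H-h-\delta)_+$. This length is at most $2\tau$, and is $(1+o(1))\tau$ for bounded $\delta$. By Lemma 2.3 and (19), the expected count with $(\delta_{ij},E_i^*,E_j^*)\notin[1/K,K]^3$ is at most
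$$C\int_{\mathbb R_+^3\setminus[1/K,K]^3}(1+\delta)^{2\bar\gamma}e^{-\delta-(E+E')/2}\,d\delta\,dE\,dE'+o(1),$$
which is small for large $K$. Call a pair *admissible* if $\xi_i,\xi_j\le H$ and $(\delta_{ij},E_i^*,E_j^*)$ lies in
$$\Omega_K=[1/K,K]^3\cap\{(E-E')/2\in\mathcal T\}.$$

Let $\mu$ be the conditional mean, given $\mathcal G$, of the admissible count. We claim that
$$\mu=e^{-z}\int_{\Omega_K}\frac{\delta^{2\gamma}e^{-\delta}}{\Gamma(1+2\gamma)}e^{-(E+E')/2}\,d\delta\,dE\,dE'+o_{\mathbb P}(1). \tag{22}$$
Replace each term of $\mu$ by the main term of (20). By Lemma 2.3 with $r=2$, the resulting sum has the stated mean up to $o(1)$. In its second moment, disjoint pairs contribute at most the square of this mean plus $o(1)$, by the case $r=4$. Overlapping pairs contribute $O(\tau e^\tau\cdot\sqrt\tau e^\tau\cdot\bar q^{\,2})=o(1)$. This proves (22).

We now use the Chen–Stein bound [AGG]. Suppose that each event $A_a$ is independent of the family of its non-neighbours. Then the probability that none occurs differs from $\exp(-\sum_a\mathbb P(A_a))$ by at most
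$$\sum_{a\sim b}\mathbb P(A_a)\mathbb P(A_b)+\sum_{a\sim b,\,a\ne b}\mathbb P(A_a\cap A_b),$$
where $a\sim a$. Given $\mathcal G$, this applies to the admissible pairs, two pairs being neighbours when they share an index.

An index has at most $n_0=\#\{l:\xi_l\ge h-H\}=O_{\mathbb P}(\sqrt\tau e^\tau)$ partners. For two neighbours, condition on the shared weight and use $2st\le s^2+t^2$. The error is then at most
$$Cn_0\Big(\bar q\mu+\sum_{\text{admissible}}\big(V(Q_{ij})+V'(Q_{ij})\big)\Big),$$
where $Q_{ij}$ is the box of the pair and $V'$ is $V$ with the atoms exchanged. By Lemmas 2.3 and 6.1, the last sum, restricted to good pairs, has mean $O(\tau e^\tau\bar q^{\,2})=O(\bar q)$. The error is thus $O_{\mathbb P}(n_0\bar q)=O_{\mathbb P}(\tau^{-1/2})$.

Hence the admissible count vanishes with conditional probability $e^{-\mu}+o_{\mathbb P}(1)$. As $K\to\infty$, the integral in (22) tends, uniformly in $\gamma\le\bar\gamma$, to
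$$\iint_{E,E'>0,\ (E-E')/2\in\mathcal T}e^{-(E+E')/2}dE\,dE'=2\int_{\mathcal T}e^{-|\sigma|}d\sigma .\qquad∎$$
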